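# The Geometry of Fine-Tuning: What Pretraining Cannot Do for Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Can an agent be pretrained so well that ordinary policy gradient then solves every downstream task quickly? Mutual information skill learning is known to give an optimal initialization for an idealized procedure that adapts in the space of state marginals. Whether a good initialization exists for adaptation in the space of policy parameters has remained open. We show that none exists when each state has its own parameters. We construct an environment with horizon $H$, polynomially many states, and a fixed list of polynomially many tasks. Pretraining may know the dynamics and the list, and may choose the initialization, parametrization and preconditioner of every state. On some listed task, exact policy gradient flow still needs time $2^{\Omega(\sqrt H)}$ to reach inverse-polynomial accuracy. Exponentially many skills do not help, whereas a geometry built from state marginals needs only polynomial time. For the on-policy natural policy gradient, we determine what pretraining can achieve: the worst-case number of episodes is $\exp(\tilde\Theta(H))$ with the best initialization, and $\exp(\tilde\Theta(\sqrt H))$ if per-state step sizes are also pretrained.

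## 1 Introduction

Policy gradient methods can fail because the initial policy rarely visits the states that matter. A common response is to pretrain the policy without rewards, for example by learning a diverse set of skills (Gregor et al., 2016; Eysenbach et al., 2019), and to fine-tune it once a reward is given. The hope is that pretraining takes care of exploration, so that local improvement is enough afterwards.

Eysenbach, Salakhutdinov and Levine (2022) gave this hope a formal basis. They proved that maximizing the mutual information between skills and states yields the best initialization against an adversarial reward. Their adaptation step is a natural gradient with respect to the state marginal distribution, which they describe as idealized. They ask for pretraining methods, perhaps based on a different mutual information, that serve adaptation in the space of policy parameters.

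In this paper, we study that question for all pretraining objectives at once. Pretraining gets complete knowledge of the dynamics and unlimited computation. It may choose the initial policy, and it may also choose how the policy at each state responds to gradients. We prove that no such choice makes policy gradient efficient on every task. To our knowledge, this is the first superpolynomial lower bound for policy gradient that holds for every initialization and every per-state parametrization.

The reason is that fine-tuning can destroy the coverage that pretraining provides. While a slow part of the environment is being learned, its value changes, so earlier states face what looks like a changing reward. If those states adapt quickly, they can be led to shut off the route that will turn out to be optimal. To avoid this, every early group of states must be nearly as slow as many later groups *combined*. This requirement compounds along the horizon.

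Our main contribution is this impossibility theorem. We complement it in two ways. We show that a preconditioner which couples states through their marginals removes the obstruction. We also give upper and lower bounds for the standard natural policy gradient that match up to logarithmic factors in the exponent.

## 2 Prior Work

Several papers relate skill learning to downstream performance. Yang et al. (2024) measure adaptation by a divergence between a learned skill and the target state marginal. Ji et al. (2026) show that empowerment lower bounds the return of the best skill under a reward prior. These analyses do not follow the path taken by a policy gradient method.

Existing lower bounds for policy gradient generally fix the initialization or the parametrization. Gradients at a uniform policy can be exponentially small (Kakade & Langford, 2002; Agarwal et al., 2021). The softmax is sensitive to its initialization, which has motivated other parametrizations (Mei et al., 2020). On-policy sampling can cause premature commitment (Mei et al., 2021), and post-training is limited by what the base model covers (Mousavi-Hosseini & Erdogdu, 2026).

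The closest result is that of Li et al. (2021), who show that softmax policy gradient from the uniform policy can take exponential time, even with a uniform start distribution. We share their idea of passing a delay from one state to another. Their bound is quantitatively stronger for that algorithm. Our construction must defeat an initialization and a geometry chosen *after* the environment, as in meta-learning of initializations, step sizes and mirror maps (Finn et al., 2017; Li et al., 2017; Alfano et al., 2025).

Polynomial guarantees typically keep a source of exploration available throughout learning. Examples include a restart distribution, a frozen exploratory policy, or a generative model (Kakade & Langford, 2002; Bagnell et al., 2003; Agarwal et al., 2020; Barua & Khodadadian, 2026). Natural gradients on state–action marginals (Morimura et al., 2008; Müller et al., 2024) also admit polynomial guarantees from on-policy samples when the dynamics are known (Zimin & Neu, 2013).

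## 3 Preliminaries

We consider finite MDPs whose episodes last at most $H$ steps and whose states determine the time step. Rewards satisfy $r(s,a)\in[-1,1]$. They can be made state-dependent by inserting a single-action state after each action. States with a single action carry no parameters, and we ignore them below.

We write $\rho^\pi(s)$ for the probability that $\pi$ visits $s$, $J(\pi)$ for the expected return, and $V^\pi,Q^\pi$ for the value functions. The *regret* of $\pi$ is $J^*-J(\pi)$. Since one can follow $\pi$ until $s$ and act optimally afterwards,

$$J^*-J(\pi)\ \ge\ \rho^\pi(s)\,\big(V^*(s)-V^\pi(s)\big).\tag{1}$$

### 3.1 Fine-Tuning with a Local Geometry

Our main result needs only two actions, $0$ and $1$. Let $\Delta^\pi(s)=Q^\pi(s,1)-Q^\pi(s,0)$. The derivative of $J$ with respect to $\pi(1\mid s)$ is $\rho^\pi(s)\Delta^\pi(s)$.

**Definition 3.1.** A *local geometry* assigns to each state a nondecreasing, 1-Lipschitz function $F_s:\mathbb R\to[0,1]$. Fine-tuning is the flow

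$$\pi_t(1\mid s)=F_s(\theta_s(t)),\qquad \dot\theta_s=\rho^{\pi_t}(s)\,\Delta^{\pi_t}(s),\qquad \theta_s(0)=0.\tag{2}$$

This definition covers gradient flow for smooth policies with separate parameters at each state. Suppose $\pi(1\mid s)=f_s(w_s)$ and $\dot w_s=G_s(w_s)\nabla_{w_s}J$, where $w_s$ has any dimension and $G_s$ is positive semidefinite. Then $\dot w_s=\dot\theta_s\,G_s\nabla f_s$. If the field $G_s\nabla f_s$ is locally Lipschitz and complete, $w_s$ moves along one of its integral curves, at position $\theta_s$. Evaluating $f_s$ along that curve gives $F_s$, with $F_s'=\nabla f_s^\top G_s\nabla f_s\ge0$. This is a simple case of the correspondence between reparametrization and mirror descent (Li et al., 2022).

Examples include softmax policies with arbitrary initial logits and step sizes, per-state mirror maps, and a separate neural network at each state. The Lipschitz condition fixes the unit of time. If the Lipschitz constant is $\Lambda$, our bounds apply to $\Lambda t$.

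We use two properties of this flow.

**Fact 1.** Every value $V^{\pi_t}(s)$ is nondecreasing in $t$, because each state shifts probability toward its better action.

**Fact 2.** Suppose a set of states can be entered only through $e$. Its parameters evolve as if episodes started at $e$, with time measured by the *clock* $\int_0^t\rho^{\pi_v}(e)\,dv$. Scaling all rewards at and after $e$ by $\sigma>0$ scales this clock by $\sigma$.

## 4 Overview of Main Results

Our main result says that no local geometry works for all tasks, even when the tasks are known in advance.

**Theorem 4.1.** *For every sufficiently large $H$, there is a two-action environment with horizon at most $H$ and $O(H^9)$ states, together with a list $\mathcal R$ of $\mathrm{poly}(H)$ rewards, such that the following holds. For every local geometry, some $r\in\mathcal R$ satisfies*

$$J^*-J(\pi_t)>H^{-5}\qquad\text{for all }t\le 2^{\sqrt H/2}.$$

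One might instead pretrain many skills, each with its own local geometry, and fine-tune them together. A skill $z$ is drawn at the start of each episode from an arbitrary, time-varying distribution $p_t(z)$, so its gradient is scaled by $p_t(z)$.

**Corollary 4.2.** *Take $n$ copies of the environment of Theorem 4.1, and start each episode in a uniformly random copy. For every library of fewer than $\exp(n/(8|\mathcal R|))$ skills, there is a reward on which every skill has regret at least $H^{-5}/(2|\mathcal R|)$ until time $2^{\sqrt H/2}$.*

The permitted number of skills is $\exp(|\mathcal S|/\mathrm{poly}(H))$. For comparison, $2^{|\mathcal S|}$ skills would list every deterministic policy.

In a local geometry, the vector of probabilities $\pi(1\mid s)$ follows $\dot\pi=P\,\nabla J$ with $P$ diagonal and $0\preceq P\preceq I$. The next result keeps this normalization but lets $P$ couple the states. It adapts the standard analysis of natural gradients on state marginals.

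**Proposition 4.3.** *Suppose some policy in a two-action environment takes every state–action pair with probability at least $\mu$. For each $\varepsilon\in(0,1]$, there are a reward-independent initialization and preconditioner $0\preceq P(\pi)\preceq I$ for which $\dot\pi=P(\pi)\nabla J$ has regret at most $\varepsilon$ on every reward by time $8H^2\ln(e/\mu)/(\varepsilon^2\mu)$.*

The environment of Theorem 4.1 has $\mu\ge1/(8|\mathcal S|)$, so this time is polynomial.

The standard natural policy gradient (Kakade, 2001) divides the gradient by $\rho^\pi(s)$ and falls outside Definition 3.1. Its cost lies in collecting data at rare states. We model this cost by granting the agent a perfect critic, but only at the states it visits. Each iteration of *on-policy NPG* samples a nonempty batch of episodes from the current policy. At every visited state it sets

$$\pi(a\mid s)\ \propto\ \pi(a\mid s)\exp\big(\eta_s\,Q^{\pi}(s,a)\big).$$

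Pretraining chooses the initial policy, the step sizes $\eta_s\in(0,1]$ and the batch sizes.

**Theorem 4.4.**

*(a) For $H\ge3$, there is a deterministic environment with horizon $H$, fewer than $2H$ states and at most three actions, with the following property. Suppose that, for every reward, on-policy NPG reaches regret below $1/8$ within $N$ episodes with probability above $1/2$. Then $2N\ge e^{\sqrt{H-2}/8}$. If all step sizes are equal, then $2N\ge e^{(H-2)/32}$.*

*(b) Fix any environment and $\varepsilon\in(0,1]$, and let $L=\ln(4|\mathcal S||\mathcal A|H/\varepsilon)$. There are reward-independent pretraining choices for which on-policy NPG reaches regret $\varepsilon$ on any given reward, with probability at least $3/4$, within $\exp(O(\sqrt H L^2))$ episodes. With equal step sizes, $\exp(O(HL^2))$ episodes suffice.*

## 5 Fine-Tuning as a Race Between States

This section builds the environment of Theorem 4.1. Throughout, $k$ is a sufficiently large integer, $\delta=k^{-5}$ and $\beta=1/(4k)$.

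### 5.1 How Quickly Does a State Adapt?

The function $F_s$ can have any monotone shape, but we need only one number from it.

**Definition 5.1.** The *inertia* of $s$ is the least $\tau\ge0$ with $F_s(\tau)\ge1-\delta$ and $F_s(-\tau)\le\delta$. It is infinite if no such $\tau$ exists.

Inertia is the accumulated gradient that suffices to commit the state to either action. The Lipschitz condition makes every inertia at least $1/4$.

### 5.2 How Can Fast States Be Trapped?

A *module* is a line of $k+1$ states, visited in the order $k,k-1,\dots,0$. Positions $k,\dots,1$ are *doors*, where the agent either leaves the module or continues. Position $0$ is the *keeper*, whose two actions both end the module. One of the keeper's actions will be designated the *prize*.

For now, suppose that the payoffs for ending the module depend on a signal $y(t)$. Given $h\in(0,1]$, set

$$g=\frac{\beta h}{200},\qquad g_i=g\Big(3-\frac ik\Big),\qquad \lambda_1=\frac23,\qquad\lambda_i=\frac1{12k}\quad(2\le i\le k).$$

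We also use the formula for $g_i$ at half-integers. The prize pays $-y$, the keeper's other action pays $0$, and leaving at door $i$ pays

$$L_i=\sum_{l=1}^i\lambda_l\,(g_l-y).\tag{3}$$

The signal will fall toward $-h$, where the prize pays $h$. Since $\sum_l\lambda_l\le3/4$, no door ever pays more than $7h/8$.

**Lemma 5.2.** *Let $y:[0,\infty)\to[-h,\infty)$ be nonincreasing, with $y\ge\beta h$ on $[0,\ell]$ and $y\le0$ on $[64\ell,\infty)$. Run the flow on a single module with these payoffs. Suppose that every inertia in the module is at most $h\ell/k^7$, and that the keeper initially takes the prize with probability at most $1/2$. Then this probability stays at most $1/2$ until time $2^k$.*

The intuition is as follows. While the signal is high, the agent learns to pass all the doors and to refuse the prize. When the signal falls, each state must undo the gradient it has accumulated. The thresholds $g_i$ make the doors finish in the order $1,2,\dots,k$, all before the keeper.

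Each door therefore shuts while the doors in front of it are still open, so it receives its full gradient. Once all are shut, the keeper is visited with probability at most $\delta^k$ and cannot recover in time. The proof is in Appendix A.1.

### 5.3 Can Every State Be Made Slow Enough?

Lemma 5.2 uses a changing reward. We now produce the signal from a fixed reward, using the regret of a later part of the environment.

Let $m$ be the power of two in $[k^{16},2k^{16})$. A *cell* has an entrance and $m$ modules. At the entrance, the action *lottery* leads to a uniformly random module. The action *choose* leads to a binary decision tree whose leaves are the modules.

The environment has $k+4$ levels, each with three cells numbered $0,1,2$. Episodes start in the cells of level 1 with probabilities $\frac14,\frac14,\frac12$. For $b\in\{0,1\}$ and each action $o$ that ends a module, define

$$p_b(o)=\begin{cases}\lambda_1+\dots+\lambda_i&\text{if $o$ leaves at door }i,\\ 1&\text{if $o$ is the keeper's action }b,\\ 0&\text{if $o$ is the keeper's action }1-b.\end{cases}$$

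Action $o$ leads to cell $b$ of the next level with probability $(1+p_b(o))/4$, and to cell 2 with the remaining probability. The episode ends after the last level. Single-action states equalize path lengths.

Under every policy, cells 0 and 1 of every level are each visited with probability in $[\frac14,\frac12]$. The horizon is at most $2k^2$, and there are $O(k^{18})$ states. Every state–action pair can be reached with probability at least $1/4$, so a uniform mixture of goal-reaching policies gives the value of $\mu$ claimed in Section 4.

We measure how slow a cell is with simple tasks. A *probe* of a cell is a reward of one of two types, equal to zero wherever it is not specified:

1. Reward 1 for a single state–action pair in the cell.
2. Reward $-1$ for *choose*, and reward 1 for a fixed action at a fixed position in all $m$ modules.

From the cell's entrance, every probe has optimal value 1. Let $\zeta(u)$ be the regret after time $u$ when episodes start at that entrance. This function is continuous and nonincreasing. The cell is *$T$-slow* if some probe has $\zeta(u)\ge k^{-7}$ for all $u<T$.

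**Lemma 5.3.** *If some state of a cell has inertia at least $\tau$, then the cell is $\tau$-slow. If every module of the cell contains such a state, then the cell is $m\tau/(4k+4)$-slow.*

*Proof.* A state with inertia at least $\tau$ has an action whose probability is below $1-\delta$ whenever $|\theta_s|<\tau$. Reward that action with a probe of type 1. Then $|\dot\theta_s|\le1$, so the regret is at least $\delta$ before time $\tau$.

For the second claim, some position and action have this property in at least $m'=m/(2k+2)$ modules. Use the corresponding probe of type 2. An episode visits only one module, so the speeds $|\dot\theta_s|$ of these states sum to at most 1. Before time $m'\tau/2$, at least $m'/2$ of them still have $|\theta_s|<\tau$. The action *lottery* is then worth at most $1-\delta/(4k+4)$, and *choose* is worth at most 0. Finally, $\delta/(4k+4)\ge k^{-7}$. ∎

The two entrance actions create a conflict. Under *lottery*, the modules share the gradient and their delays add up. Under *choose*, one module receives all of the gradient and can be trapped.

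The list $\mathcal R$ consists of all probes and of polynomially many *traps*, defined in Appendix A.2. A trap steers the agent to one module and uses a probe on the next level as the signal.

**Lemma 5.4.** *Suppose a local geometry has regret at most $k^{-9}$ at time $2^k$ on every reward in $\mathcal R$. Let $T\ge1/4$. If cells 0 and 1 of level $j+1$ are $T$-slow, then cells 0 and 1 of level $j$ are $2T$-slow.*

*Proof of Theorem 4.1.* Let $k=\lfloor\sqrt{H/2}\rfloor$, and suppose the hypothesis of Lemma 5.4 holds. By (1) and Fact 2, every probe of a cell numbered 0 or 1 satisfies

$$\zeta(2^k)\le4k^{-9}.\tag{4}$$

The cells of the last level are $\frac14$-slow by Lemma 5.3. Applying Lemma 5.4 a total of $k+3$ times shows that cell 0 of level 1 is $2^{k+1}$-slow. This contradicts (4).

Hence some reward in $\mathcal R$ has regret above $k^{-9}\ge H^{-5}$ at time $2^k\ge2^{\sqrt H/2}$. Fact 1 extends this to all earlier times. ∎

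## 6 The Geometry of Natural Gradients

### 6.1 Which Mutual Information Fits the Standard Natural Gradient?

With exact updates at all states, the natural policy gradient does have a mutual information characterization. Assume that every episode has $H$ steps and every state has $|\mathcal A|$ actions. Let $P^\pi$ be the law of the state–action trajectory $\xi$.

The flow is $\frac d{dt}\ln\pi_t(a\mid s)=Q^{\pi_t}(s,a)-V^{\pi_t}(s)$, started from a policy with full support. As in Agarwal et al. (2021), summing advantages along the trajectories of any policy $\pi^+$ gives

$$\frac d{dt}D_{\mathrm{KL}}(P^{\pi^+}\|P^{\pi_t})=J(\pi_t)-J(\pi^+).$$

For optimal $\pi^+$, the total regret is therefore at most $D_{\mathrm{KL}}(P^{\pi^+}\|P^{\pi_0})$. Equality holds when $\pi^+$ is deterministic and the reward charges 1 for each deviation from it, because vanishing regret then forces the divergence to vanish. Thus

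$$\min_{\pi_0}\max_r\int_0^\infty\big(J^*-J(\pi_t)\big)\,dt\ =\ H\ln|\mathcal A|\ =\ \max_{p(z)}I(\xi;z).$$

For the first equality, the uniform policy attains $H\ln|\mathcal A|$. No other policy does better, since $\pi^+$ can always select the least likely action. For the second, every policy is within divergence $H\ln|\mathcal A|$ of the uniform one, and uniformly random action sequences attain this bound.

The optimal initialization is thus the uniform policy, which needs no pretraining. In this setting, any worst-case benefit of pretraining must come from sampling, which is what Theorem 4.4 measures.

### 6.2 Why Is the Exponent $\sqrt H$?

Consider a chain in which the agent can quit at any time. A state will commit to quitting before the rest of the chain has been learned, unless

$$\frac1{\eta_i}\ \gtrsim\ \frac1{\log N}\sum_{l>i}\frac1{\eta_l}.$$

The inverse step sizes must therefore double every $O(\log N)$ states. They must also stay below $N$, which forces $\log^2N\gtrsim H$.

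The upper bound follows the same pattern. We divide the horizon into $\sqrt H$ blocks and make each block polynomially slower than the next. Earlier blocks then preserve the pretrained coverage while a later block learns, in the spirit of Bagnell et al. (2003). Within that block, a trajectory divergence of size $\tilde O(\sqrt H)$ limits how much useful coverage can be lost. The proofs are in Appendices A.5 and A.6.

### 6.3 Implications for Future Pretraining Algorithms

The idealized adaptation step of Eysenbach et al. (2022) cannot be replaced by per-state gradient updates without a superpolynomial cost, whatever objective is used for pretraining. Efficient adaptation to all tasks needs an additional mechanism. Two that are known to work are keeping the pretrained skills frozen as a source of exploration, and coupling the updates of different states through their marginals.

The same conclusion applies to meta-learning with per-state parameters. The list $\mathcal R$ is fixed and small, so training on the test tasks themselves does not avoid Theorem 4.1.

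### 6.4 Limitations of the Analysis

Theorem 4.1 concerns gradient flow, the small-step limit of policy gradient, at inverse-polynomial accuracy. We do not claim that its exponent is tight. It does not cover normalized updates such as Adam, entropy bonuses, or projections that discard accumulated gradient.

The theorem also does not cover parameters shared across states. Proposition 4.3 shows that some restriction on coupling is necessary, but whether a fixed learned feature map suffices remains open. Theorem 4.4 assumes an exact critic at visited states and step sizes of at most 1.

## 7 Conclusion

We asked whether pretraining can make policy gradient efficient on every downstream task. For policies with per-state parameters, no initialization, parametrization or subexponential library of skills achieves this. For the on-policy natural gradient, pretrained step sizes reduce the exponent from $H$ to $\sqrt H$ and, up to logarithmic factors, no further. Adaptation in the space of state marginals is therefore provably more powerful than either procedure.

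## A Proofs

### A.1 Proof of Lemma 5.2

Let $q_i$ be the probability of leaving at door $i$, and let $q_0$ be the keeper's probability of taking the prize. Orient the parameters so that $q_i=F_i(\theta_i)$, replacing $F_i(\theta)$ by $1-F_i(-\theta)$ if necessary.

Put $\tau=h\ell/k^7$, which is at least $1/4$ because it bounds an inertia. Call position $i$ *low* if $\theta_i\le-\tau$ and *high* if $\theta_i\ge\tau$. A low position has $q_i\le\delta$, and a high one has $q_i\ge1-\delta$.

The flow is $\dot\theta_i=\rho_i\Delta_i$, where $\rho_i=\prod_{l>i}(1-q_l)$ and

$$\Delta_0=-y,\qquad \Delta_1=\tfrac23(g_1-y)+q_0y,\qquad \Delta_i=\lambda_i(g_i-y)+(1-q_{i-1})\Delta_{i-1}\quad(i\ge2).\tag{5}$$

Define

$$E(t)=\int_0^ty,\qquad x_i(t)=\lambda_i\big(g_it-E(t)\big),\qquad B=|y|+h.$$

Every payoff has absolute value at most $B$. Hence $|\Delta_i|\le2B$, and also $|\dot x_i|\le B$.

**Step 1: all positions become low.** On $[0,\ell]$ we have $g_i\le y/8$. Also $\theta_0$ is nonincreasing there, so $q_0\le1/2$. Equation (5) gives $\Delta_1\le-y/12$, and then $\Delta_i\le-y/(14k)$ for all $i$.

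Once all positions above $i$ are low, $\rho_i\ge1/2$. Position $i$ is then low after $E$ has grown by a further $28k\tau$. So all positions are low on $[t_{\rm low},\ell]$, where $E(t_{\rm low})=28k(k+1)\tau$. Such a time $t_{\rm low}\le\ell$ exists because $E(\ell)\ge\beta h\ell=k^6\tau/4$.

**Step 2: the schedule.** Let $t_*=\sup\{t:y(t)>0\}$, which lies in $[\ell,64\ell]$. The average $E(t)/t$ is continuous and nonincreasing, and its limit is at most 0. At $t_*$ it is at least $\beta h/64>3g$.

For $0\le i\le k$, let $t_i$ be the first time at which $E(t)/t=g_{i+1/2}$. Then $t_*<t_0<\dots<t_k$. The spacing of the thresholds gives, for $1\le i\le k$,

$$x_i(t)\le-\frac{E(t)}{72k^2}\quad\text{for }t\le t_{i-1},\qquad x_i(t_i)\ge\frac{E(t_i)}{72k^2}.\tag{6}$$

For $t\le t_k$ we have $E(t)\ge gt$, so $\int_0^tB\le E(t)+3ht=O(k)E(t)$. For $t\in[\ell,t_k]$ we also have $E(t)\ge g\ell=\Omega(k^6\tau)$. On this interval, therefore,

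$$\tau,\qquad\int_0^{t_{\rm low}}B,\qquad k\delta\int_0^tB\qquad\text{are all }O(k^{-3})E(t).\tag{7}$$

After $t_*$ we have $y\le0$, and (5) gives $\Delta_i\ge0$ for every door as long as $q_0\le1/2$. Under this condition a high door stays high.

**Step 3: an identity.** For $i\ge1$, put $\varphi_i(\theta)=\int_0^\theta(1-F_i)$, and put $\varphi_0=0$. We have $\varphi_i(\theta)\le\tau+\delta|\theta|$ always, and $\varphi_i(\theta)\ge0$ when $\theta\ge0$. Using (5) and $\rho_{i-1}=\rho_i(1-q_i)$,

$$\frac d{dt}\big[\theta_i-x_i-\varphi_{i-1}(\theta_{i-1})\big]=-(1-\rho_i)\dot x_i+\begin{cases}\rho_1q_0\,y&i=1,\\ \rho_i\,q_i(1-q_{i-1})\Delta_{i-1}&i\ge2.\end{cases}\tag{8}$$

The right side always has absolute value at most $3B$.

**Step 4: the doors shut in order.** Call a time $t$ *orderly* if the keeper is low and every door $i$ with $t\le t_{i-1}$ is low. Let $\bar t$ be the largest time in $[\ell,t_k]$ such that all of $[t_{\rm low},\bar t]$ is orderly. We prove two claims by induction on $i\ge1$.

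- (i) For $\ell\le t\le\min(\bar t,t_i)$, we have $\theta_i=x_i+\varphi_{i-1}(\theta_{i-1})+O(k^{-3})E(t)$.
- (ii) If $t_i\le\bar t$, then door $i$ is high on $[t_i,\bar t]$.

Consider a time in $[t_{\rm low},\min(\bar t,t_i)]$. All doors above $i$ are low, so $1-\rho_i\le k\delta$. For $i=1$ we have $q_0\le\delta$. For $i\ge2$, door $i$ is low up to $t_{i-1}$, and door $i-1$ is high afterwards by the induction hypothesis. Thus $q_i(1-q_{i-1})\le\delta$.

On this interval the right side of (8) is therefore at most $(k+2)\delta B$ in absolute value. Integrating from 0 and using (7) proves (i), with a constant independent of $i$.

If $t_i\le\bar t$, then $\varphi_{i-1}(\theta_{i-1})\ge0$ at time $t_i$. So (i), (6) and (7) give $\theta_i(t_i)\ge\tau$. The door stays high by Step 2, which proves (ii).

We now show that $\bar t=t_k$. Take a door $i$ with $\bar t\le t_{i-1}$. Since $|\theta_{i-1}|\le2\int_0^{\bar t}B$, claim (i) gives

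$$\theta_i(\bar t)\le-\frac{E(\bar t)}{72k^2}+O(k^{-3})E(\bar t)<-\tau.$$

For the keeper, $y\le0$ after $t_*$, and all doors are low on $[t_{\rm low},\min(\bar t,t_*)]$. Hence

$$\theta_0(\bar t)=-E(\bar t)+\int_0^{\bar t}(1-\rho_0)\,y\ \le\ -E(\bar t)+\int_0^{t_{\rm low}}B+k\delta\int_0^{\bar t}B\ <\ -\tau.$$

All the inequalities defining an orderly time are thus strict at $\bar t$. By continuity, $\bar t=t_k$.

**Step 5: the keeper is cut off.** At $t_k$, every door is high and $\theta_0\le-1/4$. While $\theta_0\le0$, the doors stay high and $\dot\theta_0\le\delta^kh\le\delta^k$. So $\theta_0\le0$ for a further time of at least $\delta^{-k}/4>2^k$. ∎

### A.2 The Traps and the Proof of Lemma 5.4

For $0\le l\le k+3$, let $\omega_l=k^{-7}(1+\beta)^{-l}$. These numbers lie in $[k^{-7}/2,k^{-7}]$.

A trap is specified by four choices:

- a module, called the *victim*, in cell 0 or 1 of a level $j<k+4$;
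- a bit $b$, which makes the victim's keeper action $b$ the prize;
- a probe of cell $b$ of level $j+1$, a cell we call the *timer*;
- an index $l\in\{0,\dots,k+2\}$, which sets $h=\omega_{l+1}/(4k)$.

The trap's reward is zero except in three places:

1. The timer carries the probe, scaled by $1/k$.
2. Each of the $D=1+\log_2m$ actions on the route from the victim's cell entrance through *choose* to the victim earns 1.
3. An action $o$ that ends the victim earns $p_b(o)h-(1+p_b(o))/(4k)$. If $o$ leaves at door $i$, it earns an additional $\sum_{v=1}^i\lambda_vg_v$.

There are $\mathrm{poly}(k)$ traps, and the list does not depend on the geometry. Apart from the route rewards, an episode collects a total of absolute value at most $2/k$.

*Proof of Lemma 5.4.* Suppose that cell 0 or 1 of level $j$ is not $2T$-slow. By Lemma 5.3, all its states have inertia below $2T$. Moreover, some module has all its inertias below

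$$(8k+8)T/m\ \le\ 16k^{-15}T.$$

Make this module the victim. Let $b$ be an action of its keeper with initial probability at most $1/2$. Choose a probe showing that the timer is $T$-slow, and let $\zeta$ be its regret curve.

**Choosing the index.** Let $u_l=\sup\{u:\zeta(u)\ge\omega_l\}$. The hypothesis implies (4), so

$$\tfrac14\le T\le u_0\le\dots\le u_{k+3}\le2^k.$$

Hence some $l\le k+2$ has $u_{l+1}\le2u_l$. Use this index, write $\bar u=u_l\ge T$, and run the flow on the resulting trap.

**The signal.** By Fact 2, the timer's value at time $t$ is $(1-\zeta(u(t)))/k$, where $t/(4k)\le u(t)\le t/(2k)$. The other cells of level $j+1$ have value 0. Define

$$y(t)=\frac{\zeta(u(t))}{4k}-h.$$

This function is nonincreasing and at least $-h$. It satisfies $y\ge\beta h$ for $t\le2k\bar u$, and $y\le0$ for $t\ge8k\bar u$.

An action $o$ that ends the victim enters the timer with probability $(1+p_b(o))/4$. Adding its immediate reward shows that its $Q$-value equals its payoff in Section 5.2 minus $y+h$. This shift is common to all such actions, so it does not affect the flow inside the victim.

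**The victim's clock.** At each state on the route, the route action is always better than the other action by at least $1/2$. Once each earlier route state follows the route with probability at least $1-\delta$, the next one is visited with probability at least $\frac14(1-\delta)^D\ge\frac18$. It then commits within a further time $32T$. So from time $32DT\le k\bar u$ onward, the victim is visited with probability at least $1/8$.

Set $\ell=k\bar u/8$. The victim's clock reaches $\ell$ by time $2k\bar u$, and it never runs faster than real time. Measured by this clock, the signal therefore satisfies $y\ge\beta h$ on $[0,\ell]$ and $y\le0$ from $64\ell$ onward. Finally, for large $k$,

$$\frac{h\ell}{k^7}=\frac{\omega_{l+1}\bar u}{32k^7}\ \ge\ \frac{T}{64k^{14}}\ \ge\ 16k^{-15}T.$$

Lemma 5.2 applies. At real time $2^k$, the keeper takes the prize with probability at most $1/2$.

**The regret.** The victim's value is then at most $7h/8$, while its optimal value is $h$. From the entrance of the victim's cell, the optimal value is at least $D+h$. Under the current policy, following the route is worth at most $D+7h/8$, and deviating from it is worth at most $D-1+2/k$.

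The regret at that entrance is therefore at least $h/8$. By (1), the overall regret is at least $h/32\ge k^{-8}/256>k^{-9}$. This contradicts the hypothesis. ∎

### A.3 Proof of Corollary 4.2

On each copy, each skill follows the flow (2) with a clock no faster than real time. By Theorem 4.1, for each skill and copy, some reward in $\mathcal R$ keeps that skill's regret on that copy above $H^{-5}$.

Assign the copies independent uniform rewards from $\mathcal R$. By the Chernoff bound, a given skill is defeated on fewer than $n/(2|\mathcal R|)$ copies with probability at most $\exp(-n/(8|\mathcal R|))$. A union bound gives an assignment that defeats every skill on at least that many copies. Averaging over the copies proves the claim. ∎

### A.4 Proof of Proposition 4.3

Let $\mathcal C$ be the polytope of state–action marginals, and let $\rho_0\ge\mu$ be the marginal of the given policy. Each point of $\mathcal C$ is realized by the Markov policy $\pi(a\mid s)=\rho(s,a)/\rho(s)$. With $\alpha=\varepsilon/(4H)$, define

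$$\tilde\rho_t=\arg\max_{\rho\in\mathcal C}\Big\{t\langle r,\rho\rangle-\sum_{s,a}\Big(\rho\ln\frac\rho{\rho_0}-\rho+\rho_0\Big)\Big\},\qquad \rho_t=(1-\alpha)\tilde\rho_t+\alpha\rho_0.$$

The penalty lies in $[0,H\ln(e/\mu)]$. So $\rho_t$ has regret at most $H\ln(e/\mu)/t+2\alpha H$, which equals $\varepsilon$ at $t=2H\ln(e/\mu)/\varepsilon$.

The maximizer is strictly positive. Differentiating its optimality condition gives $\frac d{dt}\tilde\rho_t=Gr$, where $G=W^{1/2}\Pi W^{1/2}$. Here $W=\operatorname{diag}(\tilde\rho_t)$, and $\Pi$ is the orthogonal projection onto $W^{-1/2}$ times the tangent space of $\mathcal C$.

Let $U$ be the Jacobian of the map $\rho\mapsto(\pi(1\mid s))_s$ at $\rho_t$. The vector $U^\top\nabla J-r$ is normal to $\mathcal C$, and $G$ annihilates normal vectors. Hence $\dot\pi=(1-\alpha)UGU^\top\nabla J$. This preconditioner depends only on the current policy, and

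$$0\preceq(1-\alpha)UGU^\top\preceq U\operatorname{diag}(\rho_t)U^\top=\operatorname{diag}\Big(\frac{\pi(1\mid s)\pi(0\mid s)}{\rho_t(s)}\Big)\preceq\frac I{\alpha\mu}.$$

Multiplying the preconditioner by $\alpha\mu$ gives the stated normalization and time. ∎

### A.5 Proof of Theorem 4.4(a)

Let $n=H-1$. At each of the states $s_1,\dots,s_n$, the actions *left* and *right* lead to $s_{i+1}$, or end the episode if $i=n$. The action *quit* leads to a state $v_i$ with two terminal actions. Episodes start at $s_1$. Assume that the algorithm succeeds as stated, and put $M_i=\sum_{l\ge i}1/\eta_l\ge1$.

**Quitting must be explored.** Suppose the initial policy visits $v_i$ with probability at most $1/(2N)$. Let $p\le1/2$ be the probability of the less likely action there. Give that action reward 1, and give the other action reward $-p/(1-p)$.

Then $v_i$ has value 0, so no update changes the policy until $v_i$ is visited. With probability at least $1/2$ this never happens, and the regret stays 1. Therefore $\pi_0(\text{quit}\mid s_i)>1/(2N)$ for every $i$.

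**A suffix is slow.** Define the *suffix task from $i$* as follows. For each $l\ge i$, give reward $1/(\eta_lM_i)$ to the initially less likely of *left* and *right* at $s_l$. Then $V^*(s_i)=1$.

An update at $s_l$ multiplies the odds of the rewarded direction against the other direction by $e^{1/M_i}$. After at most $M_i$ iterations that visit $s_i$, we therefore have $V^\pi(s_i)\le e/(1+e)<3/4$. Taking $i=1$ shows that $M_1<N$.

**A fast state cuts off the suffix.** Suppose $\eta_iM_{i+1}\ge32\ln(2N)$ for some $i<n$. Use the suffix task from $i+1$, and give reward $7/8$ for quitting at $s_i$.

Consider the first $\lfloor M_{i+1}\rfloor\ge M_{i+1}/2$ iterations that visit $s_i$. Throughout them, the suffix is worth less than $3/4$. Each multiplies the odds of continuing against quitting by at most $e^{-\eta_i/8}$. Afterwards these odds are at most

$$2N\,e^{-\eta_iM_{i+1}/16}\le\frac1{2N}.$$

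They cannot increase until the suffix is visited again. With probability at least $1/2$ it never is, and the return stays at most $7/8$. This contradicts success.

Hence $\eta_iM_{i+1}<32\ln(2N)$ for all $i<n$. With equal step sizes, the case $i=1$ gives $H-2<32\ln(2N)$. In general, $M_i\ge\big(1+\frac1{32\ln(2N)}\big)M_{i+1}$, so

$$\ln N>\ln M_1\ge\frac{H-2}{64\ln(2N)}.$$

Both claims follow. ∎

### A.6 Proof of Theorem 4.4(b)

Write $S=|\mathcal S|$ and $A=|\mathcal A|$. Divide the time steps into $d=\lceil H/w\rceil$ consecutive blocks of length at most $w$. Set

$$\varepsilon'=\frac\varepsilon{2H},\qquad \nu=\frac\varepsilon{6SH},\qquad \Phi=w\ln(4AH),\qquad R=\frac{32H^2\Phi}{\varepsilon'}.$$

**Pretraining.** For each state, take a policy that maximizes the probability of visiting it. Form the Markov policy with the average of their state–action marginals. At each state, mix it with the uniform policy, giving the latter weight $1/(2H)$. The result $\pi_0$ satisfies $\pi_0(a\mid s)\ge1/(2AH)$, and $\rho^{\pi_0}(s)\ge\rho^\pi(s)/(2S)$ for every policy $\pi$.

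States in block $j$ use the step size $\eta_j=\varepsilon'H^{-3}R^{j-d}$.

For the analysis, divide the iterations into phases $j=d,d-1,\dots,1$, of lengths $\lceil3\Phi/(\varepsilon'\eta_j)\rceil$. At most $8\Phi/(\varepsilon'\eta_j)$ iterations occur through the end of phase $j$. In that time, each action probability in an earlier block changes by a factor of at most $e^{1/(2H)}$. This has two consequences:

- Throughout phase $j$, each state at the start of block $j$ is visited with at least $1/(4S)$ times its probability under any policy.
- At the start of phase $j$, every action in block $j$ has probability at least $1/(4AH)$.

Every update weakly increases all values, whichever states it touches. This is because exponential reweighting increases the average of $Q^\pi(s,\cdot)$.

**Bookkeeping.** Fix a deterministic optimal policy $\pi^*$. We mark each state *active* or *retired* and give it a credit $C(s)$. A retired state has a frozen credit that is at most its current value. Termination counts as retired with credit 0. An active state has credit

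$$C(s)=r(s,\pi^*(s))+\mathbb E\big[C(s')\mid s,\pi^*(s)\big]-\varepsilon'.$$

Initially all states are active, and the expected credit of the start state is at least $J^*-H\varepsilon'$. Before each iteration of phase $j$, apply the following rules to the active states of block $j$ until neither applies:

1. If $V^\pi(s)\ge C(s)$, retire $s$ with its current credit.
2. If $\pi^*$ reaches $s$ through active states with probability below $\nu$, retire $s$ with credit $V^\pi(s)$.

Rule 1 changes no credit. Each use of rule 2 lowers the expected start credit by at most $3H\nu$. Once every state is retired, the regret is therefore at most $H\varepsilon'+3SH\nu=\varepsilon$.

**Progress.** Assume inductively that all later blocks are retired. For an active state $s$ in block $j$, follow $\pi^*$ from $s$ until the first retired state. Let $\Psi(s)$ be the expected sum of $-\ln\pi(\pi^*(s')\mid s')$ over the active states $s'$ on this path. At the start of the phase, $0\le\Psi(s)\le\Phi$. Retiring other states cannot increase $\Psi(s)$.

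Suppose an iteration updates all active states of block $j$. The expected sum of the advantages $Q^\pi(s',\pi^*(s'))-V^\pi(s')$ along the path telescopes. It is at least $C(s)+\varepsilon'-V^\pi(s)$, which is at least $\varepsilon'$ because rule 1 does not apply. Hoeffding's lemma gives

$$\ln\sum_a\pi(a\mid s')e^{\eta_jQ^\pi(s',a)}\le\eta_jV^\pi(s')+\tfrac12\eta_j^2H^2.$$

So $\Psi(s)$ falls by at least $\eta_j\varepsilon'-\eta_j^2H^3/2\ge\eta_j\varepsilon'/2$. Since $\Psi\ge0$, no state of the block can stay active through a whole phase of such iterations.

**Coverage.** It remains to show that each batch visits all active states of block $j$. Assume that this has happened so far, so that $\Psi\le\Phi$ at all of them.

Run $\pi^*$, and let $X$ be the sum of $-\ln\pi(\pi^*(s')\mid s')$ from the start of block $j$ until the first retired state. The terms are nonnegative. Given the path up to any step, the expected sum from that step onward is at most $\Phi$. Expanding $X^p$ into time-ordered products and conditioning repeatedly gives $\mathbb EX^p\le p!\,\Phi^p$; this is Khas'minskii's argument. Hence $\mathbb Ee^{X/(2\Phi)}\le2$, and

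$$\Pr\big[X>2\Phi\ln(4/\nu)\big]\le\nu/2.$$

Rule 2 does not apply to an active state $s$. So with probability at least $\nu/2$, the policy $\pi^*$ reaches $s$ through active states with $X\le2\Phi\ln(4/\nu)$. Comparing the entry distributions and the action probabilities within the block gives

$$\rho^\pi(s)\ \ge\ \kappa:=\frac1{4S}\cdot\frac\nu2\cdot\Big(\frac\nu4\Big)^{2\Phi}.$$

Let $T$ be the total number of iterations. With batches of $\lceil\kappa^{-1}\ln(4ST)\rceil$ episodes, all required visits occur with probability at least $3/4$.

We have $\ln T=O(dL)$ and $\ln(1/\kappa)=O(wL^2)$, so the number of episodes is $\exp(O(dL+wL^2))$. Taking $w=\lceil\sqrt H\rceil$ gives the first bound. Taking $w=H$ gives a single step size and the second bound. ∎
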